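# Exact Moment Bounds over the Bondesson Class of Fading Laws and Distributionally Robust Relay Beamforming

Claude

*Autonomous unpublished manuscript*

**Abstract** – In this paper, we consider device-to-device (D2D) relays that must limit their interference at cellular receivers without knowing the fading distributions. We assume that the interference belongs to the Bondesson class. This holds, for example, for independent Rayleigh links with arbitrary shadowing and first-hop fading, for independent cascaded Nakagami links, and for correlated Rician links with a known first hop. We then solve the Chebyshev–Markov moment problem over this class. Given the first $M-1$ moments and a bound on the $M$-th, we show that either tail probability, at any positive threshold, is maximized by a shifted compound Poisson law whose jumps are exponential with at most $\max\{1,M-1\}$ distinct means. With one or two moments, this gives explicit and sharp Markov and Chebyshev inequalities. In particular, when the mean gains are known and the violation level is below $1/2$, the robust interference constraint is equivalent to one convex quadratic constraint. For any number of relays, it admits at least twice the mean interference allowed by Markov's inequality, and the factor tends to $e$ as the level tends to zero.

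**Index Terms** – Distributional uncertainty, Bondesson class, moment problem, robust beamforming, D2D relay network

## I. INTRODUCTION

Collaborative relaying extends the range of D2D links, but every active relay adds to the interference at the cellular user equipment (CUE) on the same spectrum. The relays receive little feedback from the CUE. They may know a few moments of the interfering gains, but they rarely know the fading law. The power they can safely use therefore depends on the largest tail probability that is consistent with this knowledge.

Three kinds of probabilistic models have been used. The *Gaussian model* fixes the error law and leads to safe approximations for one hop [2] and for two hops [3]. The *distributionally robust (DRO) model* admits every law with the given moments [4], and its worst cases are discrete [5]. The *unimodal distributionally robust (UDR) model* of Gong, Wu, So, and Huang [1] also requires the channel vector to be $\alpha$-unimodal in the sense of [6].

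The work [1] shows that the shape of the fading law can be traded for throughput, but it leaves three difficulties. Its violation probability is only bounded from above. It has no tractable formulation when both hops are random [1, Sec. IV-B]. Moreover, $\alpha$ must grow with the number $N$ of relays, and for uncorrelated zero-mean channels the gain over the DRO model then vanishes (see Section IV-A).

These difficulties suggest using a shape constraint that is preserved when interference terms are added. We take the Bondesson class [7], [8], which is generated from Rayleigh power gains with arbitrary shadowing by independent sums and limits. The question is then how large a tail probability can be in this class when some moments are given. Our contributions are the following:

1) *Solution of the moment problem:* For any number $M$ of moments, any positive threshold, and either tail, a worst-case law has at most $\max\{1,M-1\}$ exponential scales (Theorem 1).

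2) *Sharp Markov and Chebyshev inequalities:* Given the mean and, optionally, a variance bound, the worst case is a maximum over one scalar (Theorem 2). It follows that every $S$ in the class satisfies $\mathbb P(S>t)\le \mathbb E[S]/(2t)$ for $t\ge\mathbb E[S]>0$. We also determine exactly when the Gaussian approximation is safe throughout the class.

3) *Exact beamforming formulation:* With known mean gains and a violation level below $1/2$, the robust problem has the same form as the problem with perfect channel knowledge, even if both hops are random. For at most two CUE, it is solved globally by semidefinite programming (SDP) and bisection.

The closest earlier result is that of Székely and Bakirov [10], who found the extremal probabilities of central positive semidefinite Gaussian quadratic forms with a given mean. Roosta-Khorasani and Székely [11] and Hallman [12] compare weighted sums of gamma variables in suitable tail regions. With nonnegative weights, all these laws lie in the Bondesson class. The proofs use the unimodality of gamma convolutions, which fails in the full class and for our worst-case laws. Sharp bounds are also known for unimodal [13] and log-concave [14] variables, and for sums of arbitrary independent nonnegative variables with given means [15]. To our knowledge, none was known for the Bondesson class.

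From [10], [11] we borrow the idea of expressing the variation of a tail probability through added exponential variables. We combine it with classical moment duality [16] and the size-bias identity for infinitely divisible laws [17]. The new step is a differential equation that determines the second variation at an optimum.

Section II introduces the model. Section III states the bounds and the beamforming formulation. Section IV evaluates them, and Section V concludes. The longer proofs are in the Appendix.

## II. PROBLEM SETUP AND PRELIMINARIES

### A. Signal Model

We use the amplify-and-forward network of [1], with $N$ relays, $K$ CUE, and unit signal and noise powers. Relay $n$ receives through the channel $h_n$, applies the weight $w_n$, and reaches CUE $k$ through the channel $z_{nk}$. As in [1], the interference is

$$\phi_k(\mathbf w)=\sum_{n=1}^N |w_n|^2Y_{nk},\qquad Y_{nk}\triangleq(1+|h_n|^2)|z_{nk}|^2 .$$

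It should stay below a threshold $\bar\phi_k>0$. Both $h_n$ and $z_{nk}$ may be random.

The objective is the ratio of the mean signal power to the mean noise power at the D2D receiver,

$$\gamma(\mathbf w)=\frac{\mathbf w^H\mathbf A\mathbf w}{1+\mathbf w^H\mathbf B\mathbf w},$$

where $\mathbf A,\mathbf B\succeq\mathbf 0$ are known moment matrices. The average power budget is $\sum_n c_n|w_n|^2\le\bar p$, where $c_n=1+\mathbb E|h_n|^2$ and $\bar p>0$.

### B. Characterizing the Fading Laws

**Definition 1 (Bondesson Class [7], [8]):** *A nonnegative random variable $S$ with finite mean belongs to $\mathcal B$ if there is a finite measure $\nu$ on $[0,\infty)$ such that*

$$\mathbb E[e^{-yS}]=\exp\Big(-\int\frac{y}{1+\theta y}\,\nu(d\theta)\Big),\qquad y\ge0. \tag{1}$$

We call $\nu$ the *scale measure* and write $\mathbb P_\nu$ for the law of $S$. Every finite $\nu$ defines such a law. The class contains the nonnegative constants and is closed under positive scaling and independent sums. The $j$-th cumulant of $S$ is

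$$j!\int\theta^{j-1}\nu(d\theta). \tag{2}$$

Let $C_\lambda$ be the sum of a Poisson$(\lambda)$ number of independent exponential variables of mean one. It has mean $\lambda$ and variance $2\lambda$. The scale measure $d\,\delta_0+\lambda\theta\,\delta_\theta$ corresponds to $d+\theta C_\lambda$. Up to scaling, $C_\lambda$ is the noncentral chi-square variable with zero degrees of freedom [18], known in the fading literature as the $\kappa$–$\mu$ extreme power law [19].

Let $N_\lambda$ and $N'_\tau$ be independent Poisson variables with means $\lambda$ and $\tau>0$. Viewing the exponential variables as the gaps of a Poisson process gives

$$\mathbb P(C_\lambda\ge\tau)=\mathbb P(N_\lambda>N'_\tau). \tag{3}$$

### C. Distributional Uncertainty

Suppose that the mean gains $u_{nk}=\mathbb E[Y_{nk}]\in(0,\infty)$ are known. The *Bondesson distributionally robust (BDR) model* $\mathcal P_k$ consists of all laws of $(Y_{1k},\ldots,Y_{Nk})$ with these means under which $\phi_k(\mathbf w)\in\mathcal B$ for every $\mathbf w$.

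Recall that a *generalized gamma convolution (GGC)* is a weak limit of sums of independent gamma variables. The gamma, inverse gamma, lognormal, and Pareto laws are GGCs [7].

**Proposition 1:** *A law with the given means belongs to $\mathcal P_k$ in each of the following cases.*

*(a) The relays' channels are independent across $n$, and $z_{nk}=\sqrt{s_n}\,\zeta_n$. Here $\zeta_n\sim\mathcal{CN}(0,1)$ is independent of the pair $(s_n,h_n)$, whose joint law is arbitrary.*

*(b) The $2N$ power gains $|h_n|^2$ and $|z_{nk}|^2$ are independent GGCs.*

*(c) The first hop is deterministic, and $\mathbf z_k\sim\mathcal{CN}(\bar{\mathbf z},\boldsymbol\Sigma)$ for arbitrary $\bar{\mathbf z}$ and $\boldsymbol\Sigma$.*

*Proof:* Scale mixtures of exponential laws and GGCs belong to $\mathcal B$ when their means are finite [8, Ch. 9]. In case (a), each $Y_{nk}$ is such a mixture. In case (b), each $Y_{nk}$ is a GGC, because a product of independent GGCs is a GGC [9]. In case (c), diagonalization writes $\phi_k(\mathbf w)$ as a sum of independent terms $|b+\sqrt\theta\,\zeta|^2$ with $\zeta\sim\mathcal{CN}(0,1)$. Each term satisfies (1), with $\nu$ equal to Lebesgue measure on $[0,\theta]$ plus $|b|^2\delta_\theta$. ∎

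Case (a) includes Rayleigh, Suzuki, $K$-distributed, and $t$-distributed links. Case (b) includes Nakagami fading with lognormal shadowing in both hops. The BDR and UDR models are not nested. We make no claim for arbitrary unimodal channels, or for random shadowing that is common to several relays.

## III. ROBUST RELAY BEAMFORMING UNDER THE BDR MODEL: BOUNDS AND FORMULATIONS

### A. Worst-Case Distributions

Our main result reduces the moment problem over $\mathcal B$ to finitely many parameters.

**Theorem 1:** *Let $M\ge1$ and $t>0$. Consider the variables $S\in\mathcal B$ whose first $M-1$ moments take prescribed values and whose $M$-th moment is at most a prescribed finite value. If this set is nonempty, then each of $\mathbb P(S\ge t)$ and $\mathbb P(S\le t)$ attains its maximum over the set at a variable of the form*

$$d+\sum_{i=1}^{J}\theta_iC^{(i)}_{\lambda_i},\qquad 0\le J\le\max\{1,M-1\},$$

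*where $d\ge0$, $\theta_i,\lambda_i>0$, and the $C^{(i)}_{\lambda_i}$ are independent.*

The proof is given in Appendix A. The constraints are linear in $\nu$, but the objective is not, so the usual extreme-point argument does not apply.

For one or two moments, a single scale suffices. Given $\mu>0$ and $\sigma\in(0,\infty]$, let $\mathcal B(\mu,\sigma)$ consist of the members of $\mathcal B$ with mean $\mu$ and variance at most $\sigma^2$. The value $\sigma=\infty$ means that only the mean is known. This set contains

$$S_\lambda\triangleq\mu+\theta_\lambda(C_\lambda-\lambda),\qquad \theta_\lambda\triangleq\min\Big\{\frac\mu\lambda,\frac{\sigma}{\sqrt{2\lambda}}\Big\},\qquad\lambda>0 .$$

**Theorem 2:** *We have*

$$\sup_{S\in\mathcal B(\mu,\sigma)}\mathbb P(S\ge t)=\sup_{\lambda>0}\mathbb P(S_\lambda\ge t)\qquad\text{for } t>\mu, \tag{4a}$$

$$\sup_{S\in\mathcal B(\mu,\sigma)}\mathbb P(S\le t)=\sup_{\lambda>0}\mathbb P(S_\lambda\le t)\qquad\text{for } 0<t<\mu. \tag{4b}$$

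*Proof:* Let $\sigma<\infty$. By Theorem 1 with $M=2$, there is a maximizer that is either the constant $\mu$, which gives probability zero, or of the form $\mu+\theta(C_\lambda-\lambda)$. Nonnegativity gives $\lambda\theta\le\mu$, and the variance bound gives $2\lambda\theta^2\le\sigma^2$. Hence $\theta\le\theta_\lambda$. Both events in (4) grow with $\theta$, which proves the claim.

Let $\sigma=\infty$. For (4a), Theorem 1 with $M=1$ reduces the problem to $\mu'+\theta(C_\lambda-\lambda)$ with $\mu'\le\mu$ and $\theta\le\mu'/\lambda$. The event grows when we raise $\mu'$ to $\mu$ and then $\theta$ to $\mu/\lambda$. In (4b) both sides equal one, since $\mathbb P(S_\lambda=0)=e^{-\lambda}\to1$ as $\lambda\to0$. ∎

### B. Sharp Markov and Chebyshev Inequalities

*1) Known Mean:* Put $m=\mu/t\in(0,1)$. By (3) and (4a), the worst-case probability is

$$\beta(m)\triangleq\sup_{\tau>0}\mathbb P(N_{m\tau}>N'_\tau). \tag{5}$$

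Let $r(x)=I_1(x)/I_0(x)$, where $I_0$ and $I_1$ are the modified Bessel functions.

**Proposition 2:** *The supremum in (5) is attained only at $\tau=x/(2\sqrt m)$, where $x$ is the unique solution of $r(x)=\sqrt m$. The function $\beta$ is a convex increasing bijection from $(0,1)$ onto $(0,1/2)$. The ratio $\beta(m)/m$ is nondecreasing, with limits $1/e$ at $0$ and $1/2$ at $1$.*

The proof is given in Appendix B. Letting $t$ decrease to the mean covers the endpoint, so every nonzero $S\in\mathcal B$ satisfies

$$\mathbb P(S>t)\le\frac{\mathbb E[S]}{2t}\qquad\text{for all } t\ge\mathbb E[S]. \tag{6}$$

In particular, $S$ has a median that does not exceed its mean.

*2) Known Mean and Variance:* Since $\theta_\lambda\le\sigma/\sqrt{2\lambda}$, (4a) gives, for finite $\sigma$ and $\kappa>0$,

$$\mathbb P(S\ge\mu+\kappa\sigma)\le\chi(\kappa)\triangleq\sup_{\lambda>0}\mathbb P\big(C_\lambda\ge\lambda+\kappa\sqrt{2\lambda}\big). \tag{7}$$

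This is the best bound that depends on $\kappa$ alone, because each $C_\lambda$ is in $\mathcal B$.

Interference and received power are often approximated by Gaussian variables with the same two moments. The next result tells us when this is safe. We write $Q$ for the standard Gaussian tail function.

**Proposition 3:** *Fix $\kappa>0$, and let $S$ range over the members of $\mathcal B$ with finite positive variance. Write $\mu$ and $\sigma^2$ for the mean and variance of $S$.*

*(a) $\mathbb P(S\ge\mu+\kappa\sigma)\le Q(\kappa)$ holds for all $S$ if and only if $\kappa\le1$.*

*(b) $\mathbb P(S\le\mu-\kappa\sigma)\le Q(\kappa)$ holds for all $S$ if and only if $\kappa\ge1$.*

The proof is given in Appendix C. By part (b), a Gaussian fade margin for any received power in $\mathcal B$ is safe at every outage level up to $Q(1)\approx0.159$.

### C. Exact Beamforming Formulation

For a violation level $\eta\in(0,1/2)$, the BDR beamforming problem is

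$$\max_{\mathbf w}\ \gamma(\mathbf w)\quad\text{s.t.}\quad\sum_nc_n|w_n|^2\le\bar p, \tag{8a}$$

$$\sup_{\mathbb P\in\mathcal P_k}\mathbb P\big(\phi_k(\mathbf w)\ge\bar\phi_k\big)\le\eta,\qquad k=1,\ldots,K. \tag{8b}$$

**Proposition 4:** *The constraint (8b) is equivalent to*

$$\sum_nu_{nk}|w_n|^2\le\beta^{-1}(\eta)\,\bar\phi_k,\qquad k=1,\ldots,K, \tag{9}$$

*where $2\eta\le\beta^{-1}(\eta)\le e\eta$. If $K\le2$, then problem (8) can be solved to any accuracy by bisection, with one SDP per step.*

*Proof:* Let $\mathbf w\ne\mathbf 0$, and let $\mu$ be the left-hand side of (9). If $\mu\ge\bar\phi_k$, constant gains violate the threshold with probability one, so both constraints fail.

If $\mu<\bar\phi_k$, the supremum in (8b) is at most $\beta(\mu/\bar\phi_k)$. To attain this value, let $\theta C_\lambda$ be the extremal variable, with $\theta\lambda=\mu$. For the active relays, choose independent gains such that $|w_n|^2Y_{nk}$ is distributed as $\theta C_{\lambda_n}$, where $\lambda_n=u_{nk}|w_n|^2/\theta$. Give the other relays constant gains. The means are then correct, and $\phi_k(\mathbf w)$ is distributed as $\theta C_\lambda$. Proposition 2 now yields (9) and the bounds on $\beta^{-1}$.

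A target $\gamma(\mathbf w)\ge\rho$ is achievable if and only if the maximum of $\mathbf w^H(\mathbf A-\rho\mathbf B)\mathbf w$ under the $K+1$ quadratic constraints is at least $\rho$. The semidefinite relaxation of this problem and its dual are strictly feasible, and hence solvable. By [21, Th. 3.2], the relaxation has an optimal solution $\mathbf W$ with $\operatorname{rank}(\mathbf W)^2\le K+1$. For $K\le2$, it is therefore exact. ∎

Variance information can be used as well. Suppose that the $Y_{nk}\in\mathcal B$ are independent across $n$, with variances at most $v_{nk}>0$. Let $\kappa_\eta$ be the least $\kappa$ with $\chi(\kappa)\le\eta$. By (7), the violation probability is at most $\eta$ whenever

$$\sum_nu_{nk}|w_n|^2+\kappa_\eta\Big(\sum_nv_{nk}|w_n|^4\Big)^{1/2}\le\bar\phi_k . \tag{10}$$

This is a second-order cone constraint in the relay powers. It need not be exact for a particular instance, but no smaller constant than $\kappa_\eta$ is safe for all instances.

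## IV. NUMERICAL RESULTS

The tables below contain rounded evaluations of the formulas. No proof depends on them.

### A. Comparison with the UDR and DRO Models

Let the first hop be known, and let the $z_{nk}$ be uncorrelated with mean zero and variances $s_n$. Write $m=\mathbb E[\phi_k(\mathbf w)]/\bar\phi_k$. The UDR model contains a nondegenerate complex Gaussian channel only if $\alpha\ge2N$, so we take the most favorable value $\alpha=2N$.

For $0<m\le1$, consider

$$z_{nk}=a\,b\,U^{1/(2N)}\sqrt{s_n}\,e^{i\vartheta_n},\qquad a^2=\frac{(N+1)^{1/N}}{m}.$$

Here $U$ is uniform on $[0,1]$, the phases are uniform, and $b$ is Bernoulli with mean $(N+1)/(Na^2)\le1$, all independent. This law is a mixture of radial $2N$-unimodal laws and has the prescribed moments. Its violation probability is $(N+1)^{-1/N}m$.

Hence every UDR-feasible beamformer satisfies $m\le(N+1)^{1/N}\eta$, however accurately the UDR problem is solved. As $N$ grows, this limit tends to the DRO limit $\eta$. The BDR limit $\beta^{-1}(\eta)$ does not depend on $N$.

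**TABLE I:** Largest admissible ratio of mean interference to threshold

| $\eta$ | 0.2 | 0.1 | 0.05 | 0.01 |
|---|---|---|---|---|
| DRO | 0.200 | 0.100 | 0.050 | 0.010 |
| UDR, $N=3$ (at most) | 0.317 | 0.159 | 0.079 | 0.016 |
| UDR, $N=32$ (at most) | 0.223 | 0.112 | 0.056 | 0.011 |
| BDR, every $N$ | 0.533 | 0.271 | 0.136 | 0.027 |

The BDR limit cannot be raised uniformly in $N$ even for independent shadowed Rayleigh links. Indeed, $C_\lambda$ is the limit of sums of $N$ independent exponential variables, each switched on with probability $\lambda/N$.

### B. Price of Robustness with Variance Information

Table II compares $\kappa_\eta$ with the Gaussian quantile and with Cantelli's constant $\sqrt{1/\eta-1}$, which is required when nothing is known about the shape. At $\eta=0.1$, protection against all of $\mathcal B$ costs less than a tenth of a standard deviation more than the Gaussian approximation.

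**TABLE II:** Required margin in standard deviations

| $\eta$ | 0.2 | 0.1 | 0.05 | 0.01 |
|---|---|---|---|---|
| Arbitrary law | 2.00 | 3.00 | 4.36 | 9.95 |
| Bondesson class | 0.84 | 1.36 | 2.12 | 5.11 |
| Gaussian approximation | 0.84 | 1.28 | 1.64 | 2.33 |

## V. CONCLUSION

In this paper, we determined the form of the worst-case laws for tail probabilities in the Bondesson class under any number of moment constraints. With one or two moments, the worst case is a shifted and scaled $\kappa$–$\mu$ extreme law. This gives an exact convex interference constraint that allows fading in both hops and keeps its advantage as the number of relays grows. Our proof relies on an algebraic identity for exponential laws. We do not know whether (6) holds for all sums of independent nonnegative variables with nonincreasing densities.

## APPENDIX

### A. Proof of Theorem 1

For the upper tail, put $F=[t,\infty)$ and $H=[0,t)$. For the lower tail, put $F=H=[0,t]$. In both cases we maximize $T(\nu)=\mathbb P_\nu(F)$. Square brackets denote divided differences, with repeated arguments interpreted through derivatives.

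*1) Existence of a Maximizer:* By (2), the constraints fix the moments of $\nu$ of orders $0,\ldots,M-2$ and bound the moment of order $M-1$. The total mass is bounded, so any feasible sequence has a subsequence that converges vaguely on $[0,\infty)$. The bound on the highest moment passes to the limit by lower semicontinuity. It also makes the lower powers uniformly integrable, so the limit is feasible.

For $y>0$, the function $\theta\mapsto y/(1+\theta y)$ is continuous and vanishes at infinity. By (1), the corresponding laws converge weakly. Since $F$ is closed, $T$ is upper semicontinuous. Thus a maximizer $\nu$ exists. Let $S\sim\mathbb P_\nu$.

Suppose first that $\mathbb P(S\in H)=0$. Then $S\ge t$ almost surely, and

$$d\triangleq\nu(\{0\})=-\lim_{y\to\infty}y^{-1}\log\mathbb E[e^{-yS}]\ge t.$$

Gauss or Gauss–Radau quadrature [16] replaces $\nu-d\delta_0$ by a measure on $[0,\infty)$ with the same moments of orders $0,\ldots,M-1$ and at most $\lfloor M/2\rfloor$ atoms in $(0,\infty)$. The resulting variable is feasible and has the required form. It is at least $t$, so it is optimal for the upper tail. For the lower tail the maximum is zero, and every feasible variable is optimal.

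From now on, assume $\mathbb P(S\in H)>0$ and put $L=\max\{M,2\}$. We suppose that the support of $\nu$ contains $L$ distinct points $x_1,\ldots,x_L>0$ and derive a contradiction. This will prove the theorem.

*2) Expansion of the Objective:* We work in the Banach algebra of finite signed measures under convolution, with the total variation norm. Let $e_\theta$ be the exponential law of mean $\theta>0$, and put $a_\theta=(e_\theta-\delta_0)/\theta$. The map $\theta\mapsto a_\theta$ is real analytic. The Laplace transform of $a_\theta$ is $-y/(1+\theta y)$, which gives

$$a_x*a_{x'}=\frac{a_x-a_{x'}}{x-x'}. \tag{11}$$

Define

$$\varphi_\theta(s)=\theta^{-1}e^{-(t-s)/\theta}\,\mathbf 1(s\in H),\qquad \psi(\theta)=(\mathbb P_\nu*a_\theta)(F)=\pm\mathbb E[\varphi_\theta(S)],$$

with the plus sign for the upper tail and the minus sign for the lower tail. The function $\psi$ is real analytic on $(0,\infty)$, never vanishes, and tends to zero at infinity.

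Let $\xi$ be a finite signed measure with compact support in $(0,\infty)$ such that $\nu+\xi\ge0$. Put $A_\xi=\int a_\theta\,\xi(d\theta)$. By (1), $\mathbb P_{\nu+\xi}=\mathbb P_\nu*\exp(A_\xi)$. Expanding the exponential and using (11), we obtain, as $\|A_\xi\|\to0$,

$$T(\nu+\xi)-T(\nu)=\int\psi\,d\xi+\frac12\iint\psi[x,x']\,\xi(dx)\,\xi(dx')+O(\|A_\xi\|^3). \tag{12}$$

*3) First-Order Condition:* Let $I\subset(0,\infty)$ be a compact interval with $x_1,\ldots,x_L$ in its interior. Let $\nu'$ be any measure on $I$ with the same moments of orders $0,\ldots,M-1$ as $\nu|_I$. Taking $\xi=\varepsilon(\nu'-\nu|_I)$ in (12) and letting $\varepsilon\downarrow0$ gives $\int\psi\,d\nu'\le\int_I\psi\,d\nu$.

The moment vector of $\nu|_I$ is interior to the moment cone of $I$. Otherwise, a nonzero polynomial of degree at most $M-1$ would vanish at the $L\ge M$ points $x_i$. The largest value of $\int\psi\,d\nu'$ is a finite, concave, positively homogeneous function of the moment vector, so it has a supergradient at this interior point.

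The supergradient gives a polynomial $p$ of degree at most $M-1$ such that $\psi\le p$ on $I$, with equality on the support of $\nu|_I$. Since $p$ is determined by its values at the $x_i$, it does not depend on $I$. Moreover, $p\not\equiv0$ because $\psi$ never vanishes. Setting $f=\psi-p$, we have

$$f\le0\ \text{ on }(0,\infty),\qquad f=f'=0\ \text{ on }\operatorname{supp}\nu\cap(0,\infty). \tag{13}$$

The function $\psi$ is not a polynomial, so the zeros of $f$ in $(0,\infty)$ are isolated. Each $x_i$ is therefore an isolated atom of $\nu$, with mass $\nu_i>0$. Put

$$b_i=f''(x_i)/2\le0,\qquad d_i=f'''(x_i)/6 .$$

*4) A Differential Equation:* Let $E,E'$ be exponential variables of mean one, independent of each other and of $S$. Differentiating (1) gives

$$\mathbb E[Se^{-yS}]=\mathbb E[e^{-yS}]\int(1+xy)^{-2}\,\nu(dx).$$

By uniqueness of Laplace transforms, every bounded measurable $\varphi$ satisfies the size-bias identity

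$$\mathbb E[S\varphi(S)]=\int\mathbb E[\varphi(S+xE+xE')]\,\nu(dx). \tag{14}$$

We apply it to $\varphi=\pm\varphi_\theta$. Since $(t-s)\varphi_\theta(s)=\theta\,\partial_\theta(\theta\varphi_\theta(s))$, the left-hand side equals $t\psi-\theta(\theta\psi)'$.

For the right-hand side, we claim that for $x>0$ and $s\ge0$,

$$\mathbb E[\varphi_\theta(s+xE+xE')]=\big(u^2\varphi_u(s)\big)[x,x,\theta], \tag{15}$$

where the divided difference is taken in $u$. If $s<t$, the left-hand side is the density of $e_\theta*e_x*e_x$ at $t-s$. Then (15) follows from the identity of Laplace transforms

$$\frac1{(1+xy)^2(1+\theta y)}=\Big(\frac{u^2}{1+uy}\Big)[x,x,\theta].$$

If $s\ge t$, both sides vanish, because $u^2\varphi_u(s)$ is either $0$ or $u$.

Now let $\theta>0$ lie outside the support of $\nu$. By (13) and (15), at any $x>0$ in the support, the integrand in (14) equals

$$(u^2\psi)[x,x,\theta]=\frac{\theta^2f(\theta)}{(\theta-x)^2}+(u^2p)[x,x,\theta].$$

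At $x=0$ the integrand is $\psi(\theta)$, and the expression on the right has the same value. Substituting $\psi=f+p$ into (14), we obtain

$$f'(\theta)+\Big(\frac1\theta-\frac t{\theta^2}+\int\frac{\nu(dx)}{(\theta-x)^2}\Big)f(\theta)=-\frac{R(\theta)}{\theta^2}, \tag{16}$$

where

$$R(\theta)\triangleq\theta\,(\theta p)'-t\,p(\theta)+\int(u^2p)[x,x,\theta]\,\nu(dx).$$

The last integrand is a polynomial in $(x,\theta)$ of total degree at most $\deg p\le M-1$, so the integral is finite. The first term has degree exactly $\deg p+1$. Hence **$R$ is a nonzero polynomial of degree at most $M$**.

Near $x_i$, the coefficient of $f$ in (16) is $\nu_i/(\theta-x_i)^2+O(1)$. Comparing the constant and linear terms in $\theta-x_i$ gives

$$\nu_ib_i=-\frac{R(x_i)}{x_i^2},\qquad 2b_i+\nu_id_i=-\frac{R'(x_i)}{x_i^2}+\frac{2R(x_i)}{x_i^3}. \tag{17}$$

In particular, $R(x_i)\ge0$.

*5) Second-Order Condition:* Fix $i$. For small $|\varepsilon|$, replace $\nu_i\delta_{x_i}$ by the unique signed measure on the $L$ nodes $\{x_i+\varepsilon\}\cup\{x_j:j\ne i\}$ that has the same moments of orders $0,\ldots,L-1$. Let $\xi_\varepsilon$ be the resulting change in $\nu$. The weights are smooth in $\varepsilon$, and every $\nu_j$ is positive. Thus $\nu+\xi_\varepsilon$ is a nonnegative feasible measure, and $\|A_{\xi_\varepsilon}\|=O(\varepsilon)$.

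Let $\ell_1,\ldots,\ell_L$ be the Lagrange polynomials for the nodes $x_1,\ldots,x_L$. For smooth $q$,

$$\int q\,d\xi_\varepsilon=\varepsilon\nu_i\Big(q'(x_i)-\sum_j\ell_j'(x_i)\,q(x_j)\Big)+O(\varepsilon^2). \tag{18}$$

The coefficient of $q(x_j)$ here is determined by the condition $\int\ell_j\,d\xi_\varepsilon=0$. Write

$$D_i\triangleq\ell_i'(x_i)=\sum_{j\ne i}\frac1{x_i-x_j}.$$

The measure $\xi_\varepsilon$ annihilates $p$, and it annihilates $p[x,x']$ in either variable. We may therefore replace $\psi$ by $f$ in (12). By (13), the first term becomes $\nu_ib_i\varepsilon^2+O(\varepsilon^3)$.

For the second term, apply (18) in each variable. By (13), $f[x_j,x_l]=0$ for all $j,l$, and $f[x_i,x_i,x_j]=0$ for $j\ne i$. Only $f[x_i,x_i,x_i]=b_i$ and $f[x_i,x_i,x_i,x_i]=d_i$ remain. Consequently,

$$T(\nu+\xi_\varepsilon)-T(\nu)=\frac{\nu_i\varepsilon^2}{2}\big(2b_i+\nu_id_i-2D_i\nu_ib_i\big)+O(\varepsilon^3).$$

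By maximality, the expression in parentheses is nonpositive. Using (17), we obtain

$$R'(x_i)-2D_iR(x_i)\ \ge\ \frac{2R(x_i)}{x_i}\ \ge\ 0,\qquad i=1,\ldots,L. \tag{19}$$

*6) The Contradiction:* Let $\omega(\theta)=\prod_{j=1}^L(\theta-x_j)$. Since $\deg R\le M\le2L-2$, the rational function $R/\omega^2$ is $O(\theta^{-2})$ at infinity. Its residues therefore sum to zero:

$$\sum_{i=1}^L\frac{R'(x_i)-2D_iR(x_i)}{\omega'(x_i)^2}=0 .$$

Every term is nonnegative by (19), so every term vanishes. Then (19) forces $R(x_i)=0$, and hence $R'(x_i)=0$, for all $i$. Thus $R$ has at least $2L>M$ zeros, counted with multiplicity. This contradicts the conclusion of step 4 and completes the proof. ∎

### B. Proof of Proposition 2

Let $G(\lambda,\tau)=\mathbb P(N_\lambda>N'_\tau)$ and $x=2\sqrt{\lambda\tau}$. Differentiating the Poisson series gives

$$\begin{aligned}\partial_\lambda G&=\mathbb P(N_\lambda=N'_\tau)=e^{-\lambda-\tau}I_0(x),\\ \partial_\tau G&=-\mathbb P(N_\lambda=N'_\tau+1)=-e^{-\lambda-\tau}\sqrt{\lambda/\tau}\,I_1(x).\end{aligned} \tag{20}$$

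Hence the derivative of $\tau\mapsto G(m\tau,\tau)$ has the sign of $\sqrt m-r(2\tau\sqrt m)$.

The function $\log I_0$ is the cumulant generating function of the cosine of a uniform angle. Its derivative $r$ therefore satisfies $r'>0$ and increases from $0$ to $1$ on $[0,\infty)$. This identifies the unique maximizer and gives the smooth parametrization $m=r(x)^2$, $\tau=x/(2r(x))$.

Along this curve, stationarity in $\tau$ and (20) give

$$\beta'(m)=\frac{x}{2r}\exp\Big(-\frac x2\Big(r+\frac1r\Big)\Big)I_0(x)>0 .$$

Put $v=xr'/r$. The Bessel equation gives $r'=1-r^2-r/x$, or equivalently $1/r-r=(1+v)/x$. Thus

$$\frac{d}{dx}\log\beta'(m)=(1-v)\Big(\frac1x-\frac12\Big(\frac1r-r\Big)\Big)=\frac{(1-v)^2}{2x}\ge0,$$

so $\beta$ is convex.

Markov's inequality gives $\beta(0+)=0$, and $r(x)\sim x/2$ as $x\to0$ gives $\beta'(0+)=1/e$. By symmetry, $G(m\tau,\tau)\le G(\tau,\tau)<1/2$. Since $G(\tau,\tau)\to1/2$ as $\tau\to\infty$, we get $\beta(1-)=1/2$. The claims about $\beta(m)/m$ now follow from convexity. ∎

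### C. Proof of Proposition 3

By Theorem 2, it suffices to consider $S=C_\lambda$. The same reduction holds when the lower threshold is zero, by right continuity, once the bound is known for $\kappa\ge1$. To see this, replace $S$ by $S+1\in\mathcal B$, which preserves the standardized event and makes the threshold positive.

Put

$$\tau=\lambda\pm\kappa\sqrt{2\lambda},\qquad s=\lambda+\tau,\qquad x=2\sqrt{\lambda\tau},\qquad y=x/r(x),$$

with the plus sign in (a). In (b) we use the minus sign and take $\lambda>2\kappa^2$. For $\lambda<2\kappa^2$ the lower-tail probability is zero, and at $\lambda=2\kappa^2$ it equals its limit from the right.

Since $d\tau/d\lambda=s/(2\lambda)$, (20) gives

$$\frac{d}{d\lambda}G(\lambda,\tau)=e^{-s}I_0(x)\Big(1-\frac sy\Big).$$

Amos's inequalities [20] state that

$$\tfrac12+\sqrt{x^2+\tfrac14}\ \le\ y\ \le\ \tfrac12+\sqrt{x^2+\tfrac94}.$$

Hence $y\ge1$ and $x^2\le y^2-y\le x^2+2$. Also, $s^2-x^2=(\tau-\lambda)^2=2\lambda\kappa^2$. Comparing $s^2-s$ with $y^2-y$, we find that

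- $G$ is strictly increasing along the curve wherever $2\lambda\kappa^2<s$;
- $G$ is strictly decreasing along the curve wherever $2\lambda\kappa^2>s+2$.

In (a), the tail probability is $G$. In (b), it is $1-G$. In both cases it tends to $Q(\kappa)$ as $\lambda\to\infty$, by the central limit theorem.

*(a)* If $\kappa\le1$, then $2\lambda\kappa^2\le2\lambda<s$, so $G$ increases to $Q(\kappa)$. If $\kappa>1$, then $2\lambda\kappa^2>s+2$ for all large $\lambda$. Thus $G$ eventually decreases to $Q(\kappa)$, and so exceeds it.

*(b)* If $\kappa\ge1$, then

$$2\lambda\kappa^2\ge2\lambda=s+\kappa\sqrt{2\lambda}>s+2,$$

so $1-G$ increases to $Q(\kappa)$. If $\kappa<1$, then $2\lambda\kappa^2<s$ for all large $\lambda$. Thus $1-G$ eventually decreases to $Q(\kappa)$, and so exceeds it. ∎
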